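# HOW FAR THE WATERMELON ALGORITHM CAN BE IMPROVED: TIGHT BOUNDS ON TREE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the size of the trees built by the watermelon algorithm of Wang and Xu for bilevel integer linear programming. Suppose that the lower level has $n$ variables and $m$ constraints, that its variables have constraint coefficients of absolute value at most $M$, and that $L=\max\{m,M\}$. For each fixed $n\ge3$, the algorithm creates $L^{\Theta(L)}$ nodes in the worst case. The lower bound holds for any scoops that have facets parallel to the lower level constraints and enclose the relaxation solution. We give up the second requirement and introduce the center scoop, which needs only $L^{O(\log L)}$ nodes. This is optimal: every tree that branches only on lower level slacks needs $L^{\Omega(\log L)}$ nodes in the worst case, even if an integer program is solved at each node. The restriction $n\ge3$ is necessary for the last bound, because trees of size $L^{O(1)}$ exist when $n=2$.

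**Key words.** bilevel optimization, branch and bound, lower bound, test set, centerpoint

**AMS subject classifications.** 90C10, 90C57, 90C60

## 1. Introduction.

We study the number of nodes needed to solve the bilevel integer linear programming (BILP) problem

$$\max_{x,y}\ \zeta=c^\top x+d_1^\top y \tag{1.1}$$

$$\text{s.t. } A_1x+B_1y\le b_1,\quad x\in\mathbb Z^{n_1}, \tag{1.2}$$

$$y\in\arg\max_{\tilde y}\{d^\top\tilde y: Ax+B\tilde y\le b;\ \tilde y\in\mathbb Z^n\}, \tag{1.3}$$

where the upper level data are rational, the lower level data are integral, and $B\in\mathbb Z^{m\times n}$. Throughout, $M\ge2$ is an integer bound on the absolute values of the entries of $B$, and $L=\max\{m,M\}$.

The watermelon algorithm of Wang and Xu [19] solves an integer relaxation at each node. If the solution is bilevel infeasible, an auxiliary *scoop problem* surrounds it with a polyhedron, the *scoop*, and the algorithm branches on the scoop's facets. Wang and Xu proved finite termination by Dickson's lemma, without an explicit bound. They also found that the objective of the scoop problem matters in practice and proposed the study of other versions of that problem.

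We determine how much can be gained in the worst case. All of our scoops have facets parallel to the lower level constraints, as in [19]. There are three main results.

First, no scoop that is required to enclose the relaxation solution avoids exponential trees, even when $n=2$. For fixed $n\ge3$, the best such rule has the same worst case, $L^{\Theta(L)}$, as the original (section 4).

Second, changing one right-hand side in the scoop problem removes the exponential behavior. If $N$ improving directions suffice to expose all bilevel infeasible points, the new algorithm creates at most $(m+1)^D$ nodes, where

$$D=h+\lceil h\ln\max\{1,N/h\}\rceil,\qquad h=2^n-1. \tag{1.4}$$

For fixed $n$ this gives $(m+1)^{O(\log M)}$ nodes, and each scoop takes polynomial time (sections 5 and 6).

Third, the exponent $D$ is optimal up to an absolute constant, for every $n\ge3$ and on instances with sufficiently many constraints, among all trees that branch on lower level slacks (section 7).

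## 2. Literature review.

Branch and bound for discrete bilevel problems began with Moore and Bard [15]. Xu and Wang [20] used a multiway disjunction derived from an optimal lower level response, and the watermelon algorithm [19] derives one from an improving direction. Improving directions also underlie intersection cuts of Fischetti et al. [9] and the framework of Battista and Ralphs [3].

Köppe, Queyranne, and Ryan [13] gave polynomial algorithms for bounded problems when the total number of variables is fixed. Sugishita and Carvalho [18] proved that the decision version of BILP is $\Sigma_2^p$-complete, and NP-complete for fixed $n$. Their argument writes the feasible set as a union of polyhedra by choosing a blocking constraint for each vector of a test set. The exponent in that description is the size of the test set, whereas (1.4) is logarithmic in it. We are not aware of an earlier tight analysis of watermelon trees. Lower bounds for single level branch and bound [6, 11] do not apply, since a single level problem is solved at the root.

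Several of our tools have precedents. The center scoop uses the classical route from a Helly theorem to a centerpoint, which Basu and Oertel [2] developed for mixed integer convex optimization. Our first example exploits interchangeable constraints, much as Jeroslow [11] exploited interchangeable variables. Quasi-polynomial decision trees are also known in Boolean complexity. Ehrenfeucht and Haussler [8] obtained them for functions with short disjunctive and conjunctive normal forms, and Jukna et al. [12] used recursively defined functions to show that polynomial size can fail. Our hard instances must in addition be realized by linear inequalities in very few integer variables.

## 3. Prerequisite.

We adopt the terminology of [19] but work with slacks. The *watermelon* is $\mathcal W_0=\{(x,y):A_1x+B_1y\le b_1;\ Ax+By\le b\}$. A *point* is an integer element of $\mathcal W_0$, and its *slack* is $s=b-Ax-By\in\mathbb Z^m_+$. A *direction* is a vector $g\in\mathbb Z^n$ with $d^\top g\ge1$. A *seed* is a point that is not bilevel feasible. Thus a point is a seed if and only if $Bg\le s$ for some direction $g$. A finite set $G$ of directions is a *cover* if every seed has such a direction in $G$.

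A *node* is given by bounds $\alpha\le s\le\beta$ and consists of the points that satisfy them. The root has $\alpha=0$ and $\beta=\beta^0$, where $\beta^0_j$ is the supremum of $s_j$ over $\mathcal W_0$, rounded down and possibly infinite. The *relaxation* of a node maximizes $\zeta$ over its points.

For $t\in\mathbb Z^m$, the scoop $\mathcal C(t)$ is defined by $s\ge t$. Given an order of the rows, the *multiway disjunction* creates $m$ children. The child of row $j$ adds the bound $s_j\le t_j-1$, together with $s_i\ge t_i$ for every row $i$ that precedes $j$.

A *variant* of the watermelon algorithm is a finite procedure that starts at the root and either fathoms each node or applies a multiway disjunction to it. The scoop must contain no bilevel feasible point of the node. On an instance with finite optimal value $\zeta^*$, a node may be fathomed only if none of its points has $\zeta>\zeta^*$. All fathoming rules of [19] satisfy this condition. The order of the nodes, and the order of the rows at each node, are arbitrary. We distinguish two classes.

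- A variant is *seed-driven* if each scoop encloses an optimal solution of the node's relaxation, whenever one exists.
- A variant is *direction-driven* if each scoop has $t=(Bg)^+:=\max\{Bg,0\}$ for some direction $g$ with $Bg\le\beta$.

The original algorithm belongs to both classes. If $s^{\mathrm R}$ is the slack of the relaxation solution, its type I scoop problem is $\mathcal S(s^{\mathrm R})$, where

$$\mathcal S(\tau):\quad \min\Big\{\sum_jt_j:\ d^\top g\ge1;\ Bg\le t;\ 0\le t\le\tau;\ g,t\text{ integral}\Big\}. \tag{3.1}$$

When the relaxation is unbounded, its type II problem also minimizes over the slacks $\tau$ of all points of the node.

A *slicing tree* is more general than a variant. It is a finite binary tree whose inner nodes apply arbitrary splits of the form $s_j\le\theta$ or $s_j\ge\theta+1$, with $\theta\in\mathbb Z$. It *solves* an instance with optimal value $\zeta^*$ if every leaf contains either no bilevel feasible point or no point with $\zeta>\zeta^*$. A multiway disjunction is a chain of $m$ splits. Hence every run of a variant on such an instance gives a solving slicing tree with as many leaves as the run has nodes.

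We use two known results. Put $\Delta=(nM)^n$, which bounds the absolute values of all subdeterminants of $B$.

LEMMA 3.1 (see [5] and [17, Theorem 17.3]). *If $s\ge0$ and some direction satisfies $Bg\le s$, then some direction with $\|g\|_\infty\le n\Delta$ does.*

LEMMA 3.2 (Doignon [7], Bell [4], Scarf [16]). *If a finite system of linear inequalities has no solution in $\mathbb Z^n$, then some subsystem of at most $2^n$ inequalities has none.*

By Lemma 3.1, the set $G_0$ of directions with $\|g\|_\infty\le n\Delta$ is always a cover. It has at most $(2n\Delta+1)^n$ elements, and each satisfies $\|Bg\|_\infty\le K:=n^2M\Delta$.

## 4. Motivation.

Requiring the scoop to enclose the relaxation solution lets the upper level objective dictate the scoops. The following example makes it dictate them in a bad order.

**Example 1.** Let $n\ge2$, $r\ge1$, $R=M^{n-1}$, and $P=(2r+1)R+1$. Consider

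$$\begin{aligned}
\max\ \ &Pu-(r+1)x_0-\sum_{i=1}^rx_i\\
\text{s.t. }\ &x\in\{0,\dots,R\}^{r+1},\quad u\in\{0,1\},\quad y=0,\\
&x_0+x_i\ge Ru\quad(1\le i\le r),
\end{aligned}$$

where the lower level maximizes $\tilde y_n$ over $\mathbb Z^n$ subject to

$$\tilde y_1\le x_0,\qquad M\tilde y_2-\tilde y_1\le x_i\ \ (1\le i\le r),\qquad M\tilde y_{j+1}\le\tilde y_j\ \ (2\le j<n).$$

Here $m=r+n-1$. The first $r+1$ slacks are $x_0,\dots,x_r$. The others are identically zero, and we omit them.

A point is a seed if and only if

$$x_0+x_i\ge R\quad\text{for all }i\ge1. \tag{4.1}$$

Indeed, $\tilde y_n\ge1$ forces $M\tilde y_2\ge R$, which implies (4.1). Conversely, under (4.1) we may take $\tilde y_1=x_0$ and $\tilde y_j=M^{n-j}$ for $j\ge2$. Every point with $u=1$ is therefore a seed, and it has $\zeta>0$. The optimal value is $0$, attained at the origin.

THEOREM 4.1. *Every seed-driven variant applies at least $\binom{r+R}{r}$ scoops to Example 1.*

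*Proof.* For $1\le\rho\le r$ and $0\le\kappa\le R$, say that a node with $0\le\alpha\le\beta\le R$ has type $(\rho,\kappa)$ if there is a set $F\subseteq\{1,\dots,r\}$ of size $\rho$ such that

- $\alpha_0\le R-\kappa$ and $\beta_0=R$;
- $\alpha_i=0$ for $i\in F$, and $\min_{i\in F}\beta_i=\kappa$;
- $\alpha_i\ge\kappa$ for all other $i\ge1$.

The root has type $(r,R)$. We prove by induction on $\kappa$ that at least $\binom{\rho+\kappa}{\kappa}$ scoops are applied in the subtree of a node of type $(\rho,\kappa)$.

Define $x^{\mathrm R}_0=R-\kappa$, $x^{\mathrm R}_i=\kappa$ for $i\in F$, and $x^{\mathrm R}_i=\alpha_i$ otherwise. With $u=1$ this is a point of the node, so the node cannot be fathomed. This settles the case $\kappa=0$.

Now let $\kappa\ge1$. Any point of the node with $u=1$ has $x_0=R-\kappa+e$ for some $e\ge0$, and then $x_i\ge\kappa-e$ for $i\in F$. Its objective value is below that of $x^{\mathrm R}$ by at least $(r+1-\rho)e$. If $e=0$, then $x\ge x^{\mathrm R}$. Hence the relaxation solution is unique and has slack $x^{\mathrm R}$, and the scoop satisfies $t\le x^{\mathrm R}$.

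The point with $x=\max\{\alpha,t\}$ and $u=0$ lies in both the node and the scoop, so it satisfies (4.1). Since $x\le x^{\mathrm R}$, this forces $t_i=\kappa$ for every $i\in F$.

Consider the child of the $e$th member $i$ of $F$ in the chosen row order. It has $\beta_i=\kappa-1$. The preceding members of $F$ receive the lower bound $\kappa$, and the lower bound on $x_0$ stays at most $R-\kappa$. No other bound changes. This child therefore has type $(\rho-e+1,\kappa-1)$, and the number of scoops is at least

$$1+\sum_{e=1}^{\rho}\binom{e+\kappa-1}{\kappa-1}=\binom{\rho+\kappa}{\kappa}.\qquad∎$$

The next lemma gives an explicit form of the termination theorem of [19].

LEMMA 4.2. *The original watermelon algorithm applies at most $(K+1)^m$ scoops to any instance.*

*Proof.* Let $t$ be optimal in a scoop problem of either type. Lemma 3.1 provides $g\in G_0$ with $Bg\le t$. Optimality gives $t=(Bg)^+$, so $t\in\{0,\dots,K\}^m$. All lower bounds $\alpha$ then belong to the same set. Each scoop removes the nonempty box $\max\{\alpha,t\}\le s\le\beta$. These boxes are pairwise disjoint, so their lower corners are distinct. ∎

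COROLLARY 4.3. *For fixed $n\ge3$, the original algorithm creates $L^{\Theta(L)}$ nodes in the worst case, and every seed-driven variant creates $L^{\Omega(L)}$. For $n=2$, every seed-driven variant creates $2^{\Omega(L)}$ nodes in the worst case.*

*Proof.* The upper bound follows from Lemma 4.2. Take $m=M=L$ in Example 1 and use $\binom{r+R}{r}\ge(1+R/r)^r$. This is at least $L^{L-n+1}$ for $n\ge3$ and at least $2^{L-1}$ for $n=2$. ∎

Example 1 becomes easy if the relaxation solution is ignored. For $e=R,R-1,\dots,0$, apply $t=(e,R-e,\dots,R-e)$ to the node $x_0\le e$, with row $0$ first. Only the child $x_0\le e-1$ can contain seeds, so $R+1$ scoops suffice. For $n=2$ and $r=M=30$, this means 31 scoops, whereas a seed-driven variant needs more than $10^{17}$.

## 5. The center scoop algorithm for BILP.

Our aim is to choose a scoop for which every child loses many directions. Fix a cover $G$, for instance $G_0$, and define

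$$G(\beta)=\{g\in G:Bg\le\beta\}.$$

A node with $G(\beta)=\emptyset$ has no seeds. If $G(\beta)\ne\emptyset$, recall that $h=2^n-1$ and define the *center* $\tau\in\mathbb Z_+^m$ by

$$\tau_j=\min\Big\{\theta\in\mathbb Z_+:\ \big|\{g\in G(\beta):(Bg)_j>\theta\}\big|<|G(\beta)|/h\Big\}. \tag{5.1}$$

The algorithm uses $\tau$ in place of $s^{\mathrm R}$. It needs no separate scoop problem for unbounded relaxations.

**Step 0 (Initialization):** If $\mathcal W_0=\emptyset$, report infeasibility. Otherwise start with the root and no incumbent.

**Step 1 (Node selection):** If no node remains, return the incumbent, or report infeasibility if there is none. Otherwise remove a node $(\alpha,\beta)$ from the list.

**Step 2 (Relaxation):** Solve the relaxation, and take the first action that applies.

- 2(a) If it is infeasible or cannot improve the incumbent, go to Step 1.
- 2(b) If it returns a bilevel feasible optimal solution, make that the incumbent and go to Step 1.
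- 2(c) If it is unbounded and $G(\beta)=\emptyset$, report unboundedness.
- 2(d) Otherwise go to Step 3.

**Step 3 (Center scoop):** Compute $\tau$ from (5.1), and let $(g,t)$ be optimal for $\mathcal S(\tau)$.

**Step 4 (Branching):** Apply the multiway disjunction for $\mathcal C(t)$. Discard the children whose bounds violate $\alpha\le\beta$, add the others to the list, and go to Step 1.

## 6. Proofs of correctness and tree size.

The following lemma shows that the center scoop exists and makes progress in every child.

LEMMA 6.1. *If $G(\beta)\ne\emptyset$, then $\mathcal S(\tau)$ is feasible. Every child $(\alpha',\beta')$ retained in Step 4 satisfies $|G(\beta')|\le(1-1/h)|G(\beta)|$.*

*Proof.* Suppose that $d^\top g\ge1$, $Bg\le\tau$ has no integer solution. By Lemma 3.2, the same holds for a subsystem of at most $2^n$ inequalities. That subsystem includes $d^\top g\ge1$, because the origin satisfies all the others. So it includes at most $h$ rows of $Bg\le\tau$. Each of these rows is violated by fewer than $|G(\beta)|/h$ elements of $G(\beta)$. Some element therefore satisfies the whole subsystem, which is a contradiction.

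If the child of row $j$ is retained, then $0\le\beta'_j\le t_j-1\le\tau_j-1$. By the minimality in (5.1), at least $|G(\beta)|/h$ elements of $G(\beta)$ have $(Bg)_j>\tau_j-1$. None of them belongs to $G(\beta')$. ∎

THEOREM 6.2. *Given a cover of size $N$, the center scoop algorithm solves any instance of (1.1)–(1.3) correctly and creates at most $(m+1)^D$ nodes, with $D$ as in (1.4). If $n$ is fixed and $G=G_0$, then $D=O(\log M)$ and Step 3 takes time polynomial in the encoding length.*

*Proof.* When Step 3 is reached, $G(\beta)\ne\emptyset$, either because the relaxation solution is a seed or because the test in 2(c) failed. Thus Lemma 6.1 applies. Every point of $\mathcal C(t)$ satisfies $Bg\le s$ and is a seed, so Step 4 loses no bilevel feasible point. In 2(c) all points of the node are bilevel feasible, so the BILP is unbounded. The remaining decisions are the usual bounding rules.

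By Lemma 6.1, a retained node at depth $D-h$ has $|G(\beta)|\le h$. Each further level decreases this integer, so no node at depth $D$ is branched. There are at most $\sum_{i=0}^Dm^i\le(m+1)^D$ nodes.

For $G=G_0$ we have $\ln N=O(n^2\log(nM))$. The sets counted in (5.1) are then the integer points of rational polytopes in $\mathbb R^n$. For fixed $n$, such points can be counted in polynomial time [1], so bisection on $[0,K]$ finds each $\tau_j$. Lenstra's algorithm [14] then finds a direction with $Bg\le\tau$ in polynomial time. To optimize $\sum_j(Bg)^+_j$, apply it on each of the polynomially many cells of the arrangement of hyperplanes $(Bg)_j=0$. ∎

Since $t=(Bg)^+\le\tau\le\beta$, the center scoop algorithm is direction-driven.

## 7. Limits of further improvement.

We first describe a family of instances. We then use it to bound all direction-driven variants and all slicing trees from below.

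### 7.1. A family of instances.

Let $1\le\nu<n$, $V=\{0,1\}^{n-\nu}\setminus\{0\}$, and $q=|V|$. For $v\in V$, the affine function

$$\delta_v(w)=\sum_{i:v_i=0}w_i+\sum_{i:v_i=1}(1-w_i)$$

is the Hamming distance to $v$ when $w$ is binary. Let $Z\subset\mathbb Z^\nu$ be a finite box containing $0$, and let $H$ be a positive integer. Let $f=(f_1,\dots,f_p)$ be a list of integral affine functions with $f_j\le H$ on $Z$, such that no $z\in Z$ has $f(z)\le0$.

The lower level has variables $(z,w)$ and maximizes $\sum_iw_i$ subject to

$$z\in Z,\quad w\in\{0,1\}^{n-\nu},\quad f_j(z)-H\delta_v(w)\le x_{v,j}\quad(v\in V,\ 1\le j\le p). \tag{7.1}$$

Counting variable bounds, $m=qp+2n$. The upper level chooses $x_{v,j}\in\{0,\dots,H\}$ and requires the lower level response to be $y=0$. It also has its own variables $(z',w')$, which must satisfy (7.1), and it maximizes $\sum_iw'_i$.

Call the block $x_v=(x_{v,j})_j$ *open* if $f(z)\le x_v$ for some $z\in Z$, and *closed* otherwise.

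LEMMA 7.1. *If all blocks of $x$ are closed, then there is a bilevel feasible point with this $x$. If some block is open, then there is a point with this $x$ and $\zeta\ge1$. The optimal value is $0$, and $Z\times V$ is a cover.*

*Proof.* For $z\in Z$ and binary $w\ne v$, the rows of block $v$ hold automatically. Hence the origin always satisfies (7.1), and $(z,v)\in Z\times V$ does so exactly when $f(z)\le x_v$. It follows that $y=0$ is optimal for the lower level exactly when all blocks are closed, and in that case $w'=0$. An open block allows $w'\ne0$. Finally, $x=0$ has all blocks closed. ∎

At every point, the slack of row $(v,j)$ equals $x_{v,j}$ plus a nonnegative constant, and the other slacks are constant. Each nonempty node is therefore described by a box $\underline x\le x\le\overline x$.

### 7.2. Direction-driven variants.

**Example 2.** For $n\ge2$ and $k,r\ge1$, take $\nu=1$, $H=2^k-1$, and $Z=\{0,\dots,H-1\}$. The list $f$ consists of $r+1$ copies of $z+1$ and $r+1$ copies of $H-z$. Then $q=2^{n-1}-1$ and $m=2q(r+1)+2n$. We may take $M=2^k$, and there is a cover of size $N=q(2^k-1)$.

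THEOREM 7.2. *Every direction-driven variant creates at least $\binom{r+k}{k}^q$ nodes on Example 2.*

*Proof.* At a nonempty node, let $J_v=\{z\in Z:f(z)\le\overline x_v\}$. Call row $(v,j)$ *live* if $\underline x_{v,j}<f_j(z)$ for all $z\in J_v$. For $\rho,\kappa\ge0$, say that block $v$ has type $(\rho,\kappa)$ if $|J_v|\ge2^\kappa-1$ and each of the two functions has at least $\rho+1$ live copies. At the root all blocks have type $(r,k)$.

We show by induction on height that a node with types $(\rho_v,\kappa_v)$ has at least $\prod_v\binom{\rho_v+\kappa_v}{\kappa_v}$ nodes in its subtree. This is clear if all $\kappa_v=0$. Otherwise $\overline x$ has an open block, and by Lemma 7.1 the node cannot be fathomed.

The condition $Bg\le\beta$ forces $g=(z,v)$ with $v\in V$ and $z\in J_v$. On the points of the node, the scoop inequalities of block $v$ read $x_v\ge f(z)$, and the others hold automatically. Write $(\rho,\kappa)$ for the type of block $v$, and put $\kappa'=\max\{\kappa-1,0\}$. At least $2^{\kappa'}-1$ elements of $J_v$ lie strictly on one side of $z$. By symmetry, assume that they are smaller than $z$.

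Consider the last $\rho+1$ live copies of $z+1$ in block $v$, in the chosen row order. The child of each is nonempty and has $J_v'=\{z'\in J_v:z'<z\}$. In that child, this copy and all later live copies remain live. The live copies of $H-z$ also remain live, because a lower bound can be raised only to $H-z$, which is less than $H-z'$. In these children, block $v$ thus has the types $(e,\kappa')$ for $e=\rho,\dots,0$, and the other blocks are unchanged. The claim follows from

$$\sum_{e=0}^{\rho}\binom{e+\kappa'}{\kappa'}\ge\binom{\rho+\kappa}{\kappa}.\qquad∎$$

Since $\binom{r+k}{k}\ge(r/k)^k$, Theorems 6.2 and 7.2 match. For fixed $n\ge2$ and all sufficiently large $m\ge(\log_2M)^2$, the best worst-case size of a direction-driven variant is $m^{\Theta(\log M)}$.

The constants are also close. For fixed $n$ and $k$, the lower bound is $\Omega(m^{qk})$. As $k\to\infty$, the ratio $D/(qk)$ tends to $(h/q)\ln2$. This limit is always below $2.08$, and it approaches $2\ln2<1.39$ as $n$ grows.

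### 7.3. Arbitrary slicing trees.

A slicing tree can find the tightest of several parallel constraints by scanning their thresholds, and this defeats Example 2. To prevent such a search, we build a family of lines in which both sides of every line leave room for a smaller hard instance.

Fix $k\ge1$ and put $\omega_i=5^{k-i}$. Let $\varepsilon(0)=-1$ and $\varepsilon(\pm1)=1$. For a word $\lambda\in\{-1,0,1\}^k$, define

$$a_i(\lambda)=\sum_{j\le i}\lambda_j\omega_j,\qquad z^\lambda=\sum_{i=1}^k\varepsilon(\lambda_i)\,\omega_i\,\big(1,a_i(\lambda)\big)\in\mathbb Z^2,$$

$$\ell_\lambda(z)=z_2-z_2^\lambda-a_k(\lambda)(z_1-z_1^\lambda).$$

LEMMA 7.3. *Let $\pi$ be a proper prefix of $\lambda$, possibly empty, and let $\sigma\in\{-1,1\}$. Then there is a letter $e$ such that $\pi e$ is not a prefix of $\lambda$ and $\sigma\ell_\lambda(z^\mu)\ge1$ for every word $\mu$ with prefix $\pi e$.*

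*Proof.* Suppose that $\lambda$ and $\mu$ first differ at position $i$. Put $\gamma=\mu_i-\lambda_i$ and $T=\sum_{j>i}\omega_j<\omega_i/4$. The terms before position $i$ cancel, so

$$\ell_\lambda(z^\mu)=\sum_{j\ge i}\omega_j\Big[\varepsilon(\mu_j)\big(a_j(\mu)-a_k(\lambda)\big)-\varepsilon(\lambda_j)\big(a_j(\lambda)-a_k(\lambda)\big)\Big].$$

The term $j=i$ differs from $\varepsilon(\mu_i)\gamma\omega_i^2$ by at most $2T\omega_i$. For $j>i$, the bracket has absolute value at most $|\gamma|\omega_i+3T$. The total error is therefore at most

$$2T\omega_i+T(|\gamma|\omega_i+3T)<\frac{11+4|\gamma|}{16}\,\omega_i^2<|\gamma|\,\omega_i^2 .$$

Hence $\ell_\lambda(z^\mu)$ is a nonzero integer with the sign of $\varepsilon(\mu_i)(\mu_i-\lambda_i)$. For $\lambda_i=-1,0,1$, the two choices of $\mu_i\ne\lambda_i$ give this expression the values $\{-1,2\}$, $\{-1,1\}$, and $\{-2,1\}$, respectively. Both signs occur in each case. ∎

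**Example 3.** For $n\ge3$ and $k,r\ge1$, take $\nu=2$, $H=25^k$, and

$$Z=\{z\in\mathbb Z^2:|z_1|<5^k/2,\ |z_2|<25^k/2\}.$$

The list $f$ contains $r+1$ copies of $1-\sigma\ell_\lambda$ for each word $\lambda$ and each sign $\sigma$. We have $|a_i(\lambda)|<5^k/4$, $|z_1^\lambda|<5^k/4$, and $|z_2^\lambda|<25^k/16$. It follows that $z^\lambda\in Z$ and that $|\ell_\lambda|<3H/4$ on $Z$, so $f_j\le H$ as required. The parameters are

$$q=2^{n-2}-1,\qquad m=2q3^k(r+1)+2n,\qquad M=25^k,\qquad N=q\,125^k.$$

THEOREM 7.4. *Every slicing tree that solves Example 3 has at least $\binom{r+k}{k}^q$ leaves.*

*Proof.* We consider only vectors $x$ with entries in $\{0,H\}$. A row is *active* if its entry is $0$, in which case it demands $\sigma\ell_\lambda(z)\ge1$. An inactive row demands nothing. A *subcube* $X=\prod_vX_v$ is obtained by fixing the status of some rows and leaving the rest free.

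For $\rho\ge0$ and $0\le\kappa\le k$, consider the following property of $X_v$: there is a word $\pi$ of length $k-\kappa$ such that

(i) every row fixed to be active is satisfied by all $z^\mu$ for which $\mu$ has prefix $\pi$;

(ii) for every $\lambda$ with prefix $\pi$ and every sign $\sigma$, at least $\rho+1$ copies of $1-\sigma\ell_\lambda$ are free.

Under (i) and (ii), deactivating all free rows gives an open block, and activating all of them gives a closed block.

If $\rho,\kappa\ge1$, say that $X_v$ has type $(\rho,\kappa)$ when this property holds. If $\rho\kappa=0$, require only that $X_v$ contain a closed block. A subcube with types $(\rho_v,\kappa_v)$ has *weight* $\prod_v\binom{\rho_v+\kappa_v}{\kappa_v}$.

The path of a point through the tree depends only on $x$. We prove by induction on height that if all of $X$ reaches a node, then the number of leaves in its subtree is at least the weight of $X$. The theorem follows, since all blocks of the full cube have type $(r,k)$.

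If the weight exceeds $1$, then $X$ contains a vector with all blocks closed and a vector with an open block. By Lemma 7.1, the node is not a leaf. This proves the base case.

At an inner node, the claim is immediate if all of $X$ goes to one child. Otherwise the split separates the two values of a free row. Let this row be a copy of $1-\sigma\ell_\lambda$ in a block of type $(\rho,\kappa)$. There are three cases.

- If $\rho\kappa=0$, follow a branch that retains a closed block. The weight is unchanged.
- If $\rho,\kappa\ge1$ and $\pi$ is not a prefix of $\lambda$, follow the inactive branch. The weight is again unchanged.
- If $\rho,\kappa\ge1$ and $\pi$ is a prefix of $\lambda$, use both branches. In the inactive branch the block has type $(\rho-1,\kappa)$. In the active branch, the prefix $\pi e$ from Lemma 7.3 satisfies (i) and (ii), so the block has type $(\rho,\kappa-1)$. By Pascal's identity, the two weights add up to that of $X$. ∎

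COROLLARY 7.5. *For fixed $n\ge3$, slicing trees need $L^{\Omega(\log L)}$ leaves in the worst case. Moreover, for all $n\ge3$, $k\ge1$, and $r\ge N$, every slicing tree that solves Example 3 has at least $(m+1)^{D/300}$ leaves.*

*Proof.* For the first statement, take $r=3^k$. Then $L=2^{O(k)}$ and $\binom{r+k}{k}\ge(3^k/k)^k=2^{\Omega(k^2)}$.

If $r\ge N$, then $m+1\le r^3$ and $k\le\sqrt r$. Theorem 7.4 gives at least $r^{qk/2}\ge(m+1)^{qk/6}$ leaves. Since $h=4q+3\le7q$, we also have $D\le h(2+k\ln125)\le49qk$. ∎

### 7.4. Two lower level variables.

The next theorem shows that Corollary 7.5 fails for $n=2$. Its tree uses splits that do not come from scoops, as Theorem 7.2 suggests.

THEOREM 7.6. *Suppose that $n=2$ and that $G$ is a cover of size $N\ge1$. There is a slicing tree with at most $(m+1)(mN+1)^2$ leaves, each of which contains only seeds or no seeds. For $G=G_0$, its size is $L^{O(1)}$.*

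*Proof.* After a unimodular change of coordinates, the directions are the vectors $g\in\mathbb Z^2$ with $g_2\ge1$. Call $g_1/g_2$ the *slope* of $g$. For a slack $s$, let $\sigma_j^-$ and $\sigma_j^+$ be the least and greatest slopes in $\{g\in G:(Bg)_j\le s_j\}$. If this set is empty, let them be $+\infty$ and $-\infty$. Put $\sigma^-=\max_j\sigma^-_j$ and $\sigma^+=\min_j\sigma_j^+$.

The condition $\sigma_j^-\ge\gamma$ is an upper bound on $s_j$, so one split tests it. Let $\gamma$ run downward through $+\infty$ and all slopes of $G$ except the least. For each $\gamma$ test all rows, and stop at the first success. This determines $\sigma^-$ with at most $mN+1$ leaves. Below each leaf, determine $\sigma^+$ symmetrically.

It remains to show that one scoop removes all seeds from each resulting leaf. Every $g\in G$ with $Bg\le s$ has its slope in $[\sigma^-,\sigma^+]$, so there are no seeds if $\sigma^->\sigma^+$. Otherwise, let $g^*$ be a direction with slope in this interval and with $g_2^*$ as small as possible. We claim that every seed of the leaf lies in $\mathcal C((Bg^*)^+)$.

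Suppose instead that a seed has $\varphi(g^*)>s_j\ge0$, where $\varphi(g)=(Bg)_j$. By the definition of $\sigma^\pm$, there are $g',g''\in G$ with $\varphi(g'),\varphi(g'')\le s_j$ whose slopes are at most and at least that of $g^*$, respectively.

If $g_2^*=1$, then $g'=g_2'g^*-e'(1,0)$ and $g''=g_2''g^*+e''(1,0)$ with $e',e''\ge0$. Whatever the sign of $\varphi(1,0)$, one of $\varphi(g')$ and $\varphi(g'')$ is at least $\varphi(g^*)$. This is a contradiction.

If $g_2^*\ge2$, then $g^*$ is primitive and is the sum of its Farey parents $p^-$ and $p^+$. These form a basis of $\mathbb Z^2$ and have second coordinates in $[1,g_2^*-1]$, and their slopes are below and above that of $g^*$. By the minimality of $g_2^*$, their slopes lie outside $[\sigma^-,\sigma^+]$.

In this basis, $g'=ap^-+a'p^+$ with integers $a\ge1$ and $a\ge a'$. Thus $g'=ag^*-(a-a')p^+$, and $\varphi(g')<\varphi(g^*)$ forces $\varphi(p^+)>0$. Symmetrically, $\varphi(p^-)>0$. Every direction $g$ with slope in $[\sigma^-,\sigma^+]$ has both coefficients at least $1$ in this basis, so $\varphi(g)\ge\varphi(g^*)>s_j$. Then no $g\in G$ satisfies $Bg\le s$, although the point is a seed. This contradiction proves the claim. ∎

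## 8. Comparison with previous algorithms.

Table 1 collects the bounds.

TABLE 1. *Worst-case tree size over instances with a finite optimal value and $m,M\le L$.*

| Method | $n=2$ | Fixed $n\ge3$ |
|---|---|---|
| Original algorithm, or best seed-driven variant | $2^{\Omega(L)}$ and $L^{O(L)}$ | $L^{\Theta(L)}$ |
| Center scoop, or best direction-driven variant | $L^{\Theta(\log L)}$ | $L^{\Theta(\log L)}$ |
| Smallest slicing tree | $L^{O(1)}$ | $L^{\Theta(\log L)}$ |

Both implementations in [19], `WaterM-I` and `WaterM-II`, are seed-driven. So are the versions with weighted or nonlinear scoop objectives suggested there. Theorem 4.1 applies to all of them, under any traversal strategy.

Our lower bounds concern recursive partitions by slack bounds. They do not cover scoops with other facet normals or intersection cuts [3, 9]. Nor do they cover overlapping decompositions, such as those given by standard pairs [10].

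## 9. Conclusions.

For a fixed number $n\ge3$ of lower level variables, the worst-case tree of the watermelon algorithm can be reduced from $L^{\Theta(L)}$ to $L^{\Theta(\log L)}$ nodes, and branching on lower level slacks can do no better. The reduction requires scoops that may miss the relaxation solution.

These are worst-case results, and we have not tested the center scoop computationally. Its guarantee is most informative when $n$ is small, since the factor $2^n$ in the exponent is unavoidable for slicing trees. Two questions remain open: the exact constant in that exponent, and the size of the smallest slicing tree when $M$ is superpolynomial in $m$.
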